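\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_w}

\title{Paying for Robustness Once:\\ The Minimax Cost of Robust Simulation Based Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Simulation Based Inference (SBI) a statistical model is available only through calls to a simulator. We determine how many calls are needed when the data are contaminated. The model consists of $M$ arbitrary distributions on $[0,1]^m$, $m\ge3$, and error is measured in the Wasserstein-1 distance. Each of $n$ observations may be displaced by at most $\rho$, and is replaced by an outlier with probability $\epsilon$; both levels are known. With $N=Ms$ adaptive calls, $u=\min(n,s)$ and $T=N+n$, the minimax error is, up to logarithmic factors,
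\[
\epsilon+\rho+u^{-1/2}+(su)^{-1/m}+(suT)^{-1/(2m)}+(\epsilon/T)^{1/m}+(\rho^2/T)^{1/(m+2)}.
\]
Contamination interacts only with the total $T$. Robustness is therefore paid for once, and not at every parameter value. The rate is attained by a knockout tournament whose kernel is learned from the pooled simulations. If displacements are bounded only in Wasserstein-2, this sharing fails: error of order $\rho$ then needs $M\rho^{-m}$ calls, up to logarithmic factors, as many as learning every distribution in the model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a scientist has a simulator $G$ that turns a parameter $\theta\in\Theta$ and a random seed into a draw from $P_\theta$, together with observations $Y_1,\dots,Y_n\overset{iid}{\sim}P$. The simulator is imperfect, so $P$ is only near some $P_{\theta^*}$. \citet{jacobs} describe the gap by the Geometric+Huber (G+H) model $P=(1-\epsilon)Q+\epsilon F$, in which $F$ is arbitrary and $Q$ is a small geometric perturbation of $P_{\theta^*}$. Their method, B-MRSW, minimizes a robust Optimal Transport divergence, which it approximates by a long run of simulations at each parameter value visited. They name the resulting number of simulator calls as a limitation, and suggest learning a nonparametric surrogate of the simulator. This raises the question of how much of the cost is forced by robustness itself.

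There is reason for pessimism. Learning one distribution on $[0,1]^m$ to Wasserstein accuracy $\delta$ takes about $\delta^{-m}$ draws \citep{singh}. Testing whether it equals a given distribution is much cheaper \citep{doba,deng}, but testing whether it \emph{approximately} equals one is almost as costly as learning \citep{valiant,nilesweed}. Contaminated data match the true parameter only approximately. One therefore expects robust SBI to cost about $\delta^{-m}$ calls at every parameter value. We show that this expectation is wrong for outliers and bounded displacements, and right for displacements that are small only in mean square.

\paragraph{Loss and budget}
Fix $m\ge3$. Distributions live on $[0,1]^m$; observations outside the cube can be projected onto it. We write $W_1,W_2,W_\infty$ for the Wasserstein distances. Thus $W_\infty(Q,Q')\le\rho$ means that some coupling moves no point farther than $\rho$.

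\begin{definition}[Contamination]
Let $\epsilon,\rho\in[0,1]$ and $P=(1-\epsilon)Q+\epsilon F$. We call $P$ a $W_\infty$ contamination of $P_{\theta^*}$ if $W_\infty(Q,P_{\theta^*})\le\rho$, and a $W_2$ contamination if $W_2(Q,P_{\theta^*})\le\rho$.
\end{definition}

The second class is the formal G+H model of \citet{jacobs}. Their motivating example, and the rounding in their g-and-k benchmark, are perturbations of the first kind.

\begin{definition}[Minimax error]
Let $|\Theta|=M\ge2$. A simulator is a measurable map $G:\Theta\times[0,1]\to[0,1]^m$, and $P_\theta$ is the law of $G(\theta,z)$ for a uniform seed $z$. A procedure knows $\epsilon$ and $\rho$, sees $n$ observations, evaluates $G$ at no more than $N$ adaptively chosen pairs $(\theta,z)$, and returns $\hat\theta$. It attains error $\delta$ if
\[
W_1(P_{\hat\theta},P_{\theta^*})\le\delta\quad\text{with probability at least }0.9
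\]
for every $G$, every $\theta^*$ and every contamination $P$ of $P_{\theta^*}$. The infimum of the attainable errors is $\R_\infty$ for $W_\infty$ contamination and $\R_2$ for $W_2$ contamination.
\end{definition}

This loss needs no identifiability assumption. It bounds the parameter error whenever $W_1(P_\theta,P_{\theta'})$ dominates $\|\theta-\theta'\|$. The procedures allowed include sequential designs, common random numbers and learned surrogates. Throughout, $c$ and $C$ are positive constants that depend only on the dimensions and may change from line to line.

\paragraph{Our contributions}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item In Section~\ref{sec:rates}, we determine $\R_\infty$ up to logarithmic factors for all $n$, $M$, $\epsilon$, $\rho$ and all budgets $N=Ms$. Contamination adds a single requirement on $N+n$, and this requirement does not involve $M$.
\item In Section~\ref{sec:rates}, we also show that $W_2$ contamination has a cost at every parameter value. Our two bounds on $\R_2$ do not match in general, but they identify the budget needed for error of order $\rho$. We further treat continuous models that are Lipschitz in $W_\infty$.
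\item In Sections~\ref{sec:alg} and~\ref{sec:guarantee}, we give an algorithm that attains the upper bounds. It shares the work of robustness among the parameter values.
\item In Section~\ref{sec:hard}, we construct the instances behind the lower bounds.
\end{enumerate}

\paragraph{Related work}
The closest work is that of \citet{gerber}, who found the trade-off between simulations and observations when choosing between two simulators. For $M=2$, the terms $(su)^{-1/m}$ and $(suT)^{-1/(2m)}$ in our rate are Wasserstein counterparts of their bounds for large alphabets. Their robust result concerns $L^2$-type misspecification, which does not cover arbitrary outliers. \citet{kumar} treat unequal sample sizes and several candidates when one candidate is exactly correct. \citet{canonne} found the cost of tolerating Total Variation ($\TV$) error when testing one distribution, and \citet{acharya} showed that tolerating $\chi^2$ error is cheap. We are not aware of a previous minimax analysis of the simulation budget under Huber and geometric contamination, or of a result showing that the cost of robustness can be shared among candidates.

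Robust SBI methods with guarantees include those of \citet{dellaporta} and \citet{bharti}. \citet{nietert} and \citet{pittas} study joint local and global corruption, and \citet{vallinayagam} compare Huber and $\TV$ contamination in binary testing. There is no simulation budget in these last three works.

Several of our tools are borrowed. Multiscale testing of $W_1$ is from \citet{doba}. Down-weighting heavy labels by means of a pilot sample is the flattening idea of \citet{diakonikolas}. Our screening weights follow \citet{canonne}, and knockout tournaments with noisy comparisons are classical \citep{feige}. The lower bounds use the paired perturbations of \citet{paninski}, the hidden heavy elements of \citet{batu}, and moment matching \citep{valiant,wu}.

\section{The minimax error and its consequences for robust inference}
\label{sec:rates}

Write $N=Ms$, where the integer $s\ge1$ is the average budget per parameter value. Set
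\[
u=\min(n,s),\qquad T=N+n,\qquad L=\log T,
\]
and define
\begin{align*}
\psi_0&=u^{-1/2}+(su)^{-1/m}+(suT)^{-1/(2m)},\\
\psi&=\psi_0+\epsilon+\rho+(\epsilon/T)^{1/m}+(\rho^2/T)^{1/(m+2)}.
\end{align*}

\begin{theorem}[$W_\infty$ contamination]
\label{thm:main}
For $m\ge3$, $M\ge2$, $n,s\ge1$ and $\epsilon,\rho\in[0,1]$,
\[
cL^{-2}\psi\le\R_\infty\le CL^7\psi .
\]
\end{theorem}

Ignore logarithmic factors in the following discussion, and fix a target $\delta\ge\epsilon+\rho$. By Theorem~\ref{thm:main}, $\delta$ is attainable exactly when it is attainable from clean data and
\begin{equation}
\label{eq:once}
N+n\gtrsim\Big(\epsilon+\frac{\rho^2}{\delta^2}\Big)\delta^{-m}.
\end{equation}
The right side is at most the cost of learning \emph{one} distribution, and it can be paid in simulations or in observations. The factor in parentheses has the order of the bound that \citet{jacobs} give for their rescaled divergence $\lambda\ell_\lambda(P,P_{\theta^*})$ at $\lambda=\delta^{-2}$.

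If $M\ge\min(n,s)$, then $T\ge su$ and $\psi\asymp\psi_0+\epsilon+\rho$. Contamination then adds only the error $\epsilon+\rho$, which is unavoidable even when every $P_\theta$ is known.

The picture changes if a few points may move far.

\begin{theorem}[$W_2$ contamination]
\label{thm:w2}
Under the conditions of Theorem~\ref{thm:main},
\[
cL^{-2}\Big[\psi+\Big(\frac{\rho^2}{s^{1-2/m}}\Big)^{1/m}\Big]\le\R_2\le CL^7\Big[\psi+\Big(\frac{\rho^2}{s}\Big)^{1/(m+2)}\Big].
\]
If the contamination class is instead $\{P:\TV(P,P_{\theta^*})\le\epsilon\}$, the minimax error is at least $cL^{-2}(\epsilon/s)^{1/m}$.
\end{theorem}

For $\rho>0$, each of the two new terms in the display is at most $\rho$ exactly when $s\ge\rho^{-m}$. So error of order $\rho$ under $W_2$ contamination needs as many calls as learning every $P_\theta$, and no surrogate can avoid this in the worst case. For example, let $m\ge4$, $\epsilon=\rho=\delta$ and $n=M=\delta^{-m/2}$. The optimal number of calls is $\delta^{-m}$ for clean data, still $\delta^{-m}$ under $W_\infty$ contamination, and $\delta^{-3m/2}$ under $W_2$ contamination. Table~\ref{tab} summarizes the requirements.

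\begin{table}[ht]
\centering
\caption{Requirements for error $\delta\ge\epsilon+\rho$ beyond those for clean data, up to logarithmic factors.}
\label{tab}
\begin{tabular}{lll}
\toprule
Contamination & Necessary & Sufficient\\
\midrule
Huber & $N+n\ge\epsilon\delta^{-m}$ & the same\\
$W_\infty$ & $N+n\ge(\rho/\delta)^2\delta^{-m}$ & the same\\
$W_2$ & $N\ge M(\rho/\delta)^{2m/(m-2)}\delta^{-m}$ & $N\ge M(\rho/\delta)^2\delta^{-m}$\\
$\TV$ & $N\ge M\epsilon\delta^{-m}$ & not studied here\\
\bottomrule
\end{tabular}
\end{table}

Replacing a continuous parameter by a grid is itself a geometric contamination. This gives the following result.

\begin{corollary}[Lipschitz models]
\label{cor:lip}
Consider all models with $\Theta=[0,1]^d$ and $W_\infty(P_\theta,P_{\theta'})\le\|\theta-\theta'\|_2$, under $W_\infty$ contamination with $0<\rho\le1/2$ and $\epsilon\le\rho$. Suppose every call uses a fresh hidden seed.
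\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Error $C\rho\log^7(1/\rho)$ is attainable if
\[
n\ge\rho^{-2},\qquad N\ge\rho^{-d}\big(\rho^{-2}+\rho^{-m/2}+\rho^{-m}/n\big),\qquad N+n\ge\rho^{-m}.
\]
\item If error $\delta\in[\rho,c]$ is attainable, then
\[
n\ge c\delta^{-2},\qquad N\ge c\delta^{-d}\big(\delta^{-2}+\delta^{-m/2}+\delta^{-m}/n\big),\qquad N+n\ge\frac{c\rho^2\delta^{-m-2}}{\log^4(1/\delta)}.
\]
\end{enumerate}
\end{corollary}

By comparison, learning $P_\theta$ to accuracy $\rho$ separately at each point of a $\rho$-grid costs $\rho^{-d-m}$ calls.

\section{Algorithm for robust SBI with a shared budget}
\label{sec:alg}

The algorithm takes a target $\delta\in\{1,\frac12,\frac14,\dots\}$ and works with fresh batches of $s$ simulations or $n$ observations. If $s>\delta^{-m}$, it first lowers $s$ to $\delta^{-m}$ and recomputes $N$, $u$ and $T$. Section~\ref{sec:labels} reduces the problem to comparing probability vectors. Section~\ref{sec:screen} removes parameter values that are visibly wrong, and Section~\ref{sec:knock} chooses among the rest.

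\subsection{From transport to labels}
\label{sec:labels}

The \emph{scales} are $h\in\{1,\frac12,\dots,\delta\}$. At scale $h$, a point $x$ receives a random label in $\mathcal J_h=\{0,\dots,1/h\}^m$. Independently in each coordinate, we round $x_i/h$ without bias to a neighboring integer, add an integer $v$ drawn with probability $2^{-|v|}/3$, and reduce modulo $1/h+1$. Let $\mu_h$ be the law of the label when $x\sim\mu$. The added noise turns a bounded displacement into a small \emph{relative} change in every label probability.

\begin{lemma}
\label{lem:labels}
For distributions $\mu,\mu'$ on $[0,1]^m$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $W_1(\mu,\mu')\le C\delta+C\sum_h h\|\mu_h-\mu'_h\|_1$;
\item if $W_2(\mu,\mu')\le\rho$, then $\|\sqrt{\mu_h}-\sqrt{\mu'_h}\|_2\le C\rho/h$;
\item if $W_\infty(\mu,\mu')\le\rho\le h$, then $|\mu_h-\mu'_h|\le C(\rho/h)\mu_h$.
\end{enumerate}
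\end{lemma}

Operations and inequalities on vectors are entrywise, and we usually suppress $h$. Let $q_\theta$ be the label law of $P_\theta$. For positive weights $w$, put $\ip xy=\sum_jw_jx_jy_j$ and $\|x\|_w^2=\ip xx$. We compare two parameter values through
\begin{equation}
\label{eq:Z}
Z_w(\theta,\theta')=\ip{\hat q_\theta-\hat q_{\theta'}}{\,2\hat P-\hat q'_\theta-\hat q'_{\theta'}} .
\end{equation}
Here $\hat q_\theta,\hat q'_\theta$ are the label frequencies of two independent batches of simulations, and $\hat P$ those of a batch of observations. The statistic is antisymmetric. It estimates a difference of two squared Maximum Mean Discrepancies, and positive values favor $\theta$.

Put $\beta=\min(1,T\delta^m)$. At scale $h$ we use
\begin{equation}
\label{eq:par}
\gamma=\frac\delta h,\quad t=\min(\gamma^2,\beta),\quad b=\frac{\gamma^2h^m}{t},\quad a=\max\Big(b,\frac1s\Big),\quad\kappa=\min\Big(1,\frac{\delta}{h^2}\Big).
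\end{equation}
The goal at this scale is $\ell_1$ error of order $\gamma$, and $t$ is the error we can afford in $Z_w$. The numbers $1/a$ and $1/b$ cap the weights in the two stages, and $\kappa$ limits the influence of an outlier. We call the scale \emph{fine} if $b<1/s$.

\subsection{Screening}
\label{sec:screen}

Algorithm~\ref{alg:screen} settles the scales that are not fine. At fine scales, it makes the remaining candidates agree on the labels that are heavy enough to appear in one batch. The constants $C_1,C_2$ are large and depend only on $m$.

\begin{algorithm}[ht]
\caption{Screening}
\label{alg:screen}
\begin{algorithmic}[1]
\For{each scale $h$}
\State For each $\theta$, compute pilot frequencies $\tilde q_\theta$ from $\lceil C_1Ls\rceil$ calls.
\State For each pair $\theta,\theta'$, set $1/w=a+\tilde q_\theta+\tilde q_{\theta'}+|\tilde q_\theta-\tilde q_{\theta'}|/\kappa$.
\State Repeat $2\lceil C_1L\rceil+1$ times: draw two batches per $\theta$ and one batch of observations, and compute $Z_w$ for all pairs.
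\State Mark $\theta$ if the median of $Z_w(\theta,\theta')$ is below $-C_2t$ for some $\theta'\in\Theta$.
\EndFor
\State \Return the set $\Theta_1$ of unmarked values (any single value if all are marked).
\end{algorithmic}
\end{algorithm}

\subsection{Pooled knockout tournament}
\label{sec:knock}

At a fine scale, a wrong candidate may put extra mass on a few labels, too little for its own batch to reveal. Outliers placed on those labels then inflate its score. Finding such labels for each candidate separately would incur the cost \eqref{eq:once} $M$ times.

Algorithm~\ref{alg:knock} only down-weights the labels that are heavy for the data or for the \emph{average} candidate. Two facts make this enough. First, outliers only add mass, so they can help a candidate but cannot lower its own score. Second, under the pooled weights they give little help to a \emph{random} candidate. The tournament needs only one chain of $\lceil\log_2M\rceil$ matches against random opponents to go well. Since the weights decrease from round to round, a candidate that is close to the truth stays close.

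\begin{algorithm}[ht]
\caption{Pooled knockout tournament (all vectors are formed at every fine scale)}
\label{alg:knock}
\begin{algorithmic}[1]
\State Fix $\theta_0\in\Theta_1$. Put $I=\{j:\tilde q_{\theta_0,j}\le a\}$ and $I_\theta=\{j\in I:\tilde q_{\theta,j}\le10a\}$.
\State List $\Theta_1$, repeating entries to bring its length to the next power of two.
\State Set $v=b+\tilde P$, where $\tilde P$ holds the label frequencies of $\lceil C_1Ln\rceil$ observations.
\While{the list has more than one entry}
\State Make $\lceil C_1LN\rceil$ calls, each at a uniformly random entry. Use them at all scales.
\State Add their label frequencies to $v$, and set $w=1/v$.
\State Pair the entries uniformly at random.
\State At each scale, draw two fresh batches per entry and one of observations. Zero the frequencies of entry $\theta$ outside $I_\theta$, and those of the observations outside $I$.
\State From each pair $(\theta,\theta')$, keep $\theta$ if $\sum_{h\text{ fine}}Z_w(\theta,\theta')/t>0$, and keep $\theta'$ otherwise.
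\EndWhile
\State \Return the remaining entry $\hat\theta$.
\end{algorithmic}
\end{algorithm}

\section{Error guarantee for the algorithm}
\label{sec:guarantee}

\begin{theorem}
\label{thm:alg}
Run Algorithms~\ref{alg:screen} and~\ref{alg:knock} with any $L\ge\max(C,\log T)$ and a dyadic $\delta\in[L\psi,1]$. Suppose that $P$ is a $W_\infty$ contamination of $P_{\theta^*}$, or that it is a $W_2$ contamination and $\rho^2\le s\delta^{m+2}$. The algorithms use at most $CL^2n$ observations and $CL^2N$ calls, and with probability at least $0.9$,
\[
W_1(P_{\hat\theta},P_{\theta^*})\le CL^{9/2}\delta .
\]
\end{theorem}

The algorithms depend on $\epsilon$ and $\rho$ only through $\delta$. They use fresh seeds and never look at them.

\section{Lower bounds from hidden spikes}
\label{sec:hard}

\begin{proposition}
\label{prop:hard}
Let $r\le c$ be a power of two and $k=r^{-m}/2$. The minimax error is at least $cr$ in each of the following cases.
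\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The data are clean, $k\ge C\log M$, and $su\min(k,T)\le ck^2$.
\item The contamination is Huber ($\rho=0$), and $T\log^4k\le c\epsilon k$.
\item The contamination is $W_\infty$ with $\epsilon=0$ and $\rho\le r$, and $T\log^4k\le ck\rho^2/r^2$.
\item The contamination is $W_2$ with $\epsilon=0$, and $s\log^4k\le ck\min(1,\rho^2s^{2/m})$; or it is $\TV$, and $s\log^4k\le c\epsilon k$.
\end{enumerate}
\end{proposition}

In cases (b)--(d), the candidates differ by a pattern at scale $r$, and a few spikes of probability mask this pattern. In (b) and (c), the contamination cannot flatten a spike of $P_{\theta^*}$. The spikes are shared with the data and have mass at most about $1/T$, so that they escape the whole experiment. In (d), the contamination can flatten a spike. Each candidate then has its own spikes, of mass up to about $1/s$, and the bound holds even if $P$ is known.

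\section{Conclusions}

We have determined, up to logarithmic factors, the worst-case simulation cost of inference under outliers and bounded displacements. The extra cost of robustness is at most that of learning one distribution, however many parameter values there are. Allowing $W_2$ or $\TV$ perturbations restores a cost at every parameter value, so the choice of contamination model matters for the budget.

Some questions remain open. The bounds on $\R_2$ match when $s\ge\rho^{-m}$, and when $M$ is bounded and $n\le N$, but not in general. The rates are worst-case, and smooth simulators may be much cheaper. We also assumed known contamination levels, and we did not construct confidence sets.

\appendix

\section{Proofs of the results in the main text}

\subsection{Helper lemmas}

A draw from a sub-probability vector $x$ has label $j$ with probability $x_j$, and otherwise has no label. The frequency vector of $l$ draws has mean $x$ and covariance $(\operatorname{diag}x-xx^\top)/l\preceq\operatorname{diag}(x)/l$.

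\begin{lemma}
\label{lem:var}
Let $U,V$ be independent random vectors with means $\bar U,\bar V$ and covariances at most $\operatorname{diag}(g)/s$ and $\operatorname{diag}(g)/u$, where $u\le s$. Then
\[
\Var\ip UV\le\frac1u\sum_jw_j^2g_j(\bar U_j^2+\bar V_j^2)+\frac1{su}\sum_jw_j^2g_j^2 .
\]
\end{lemma}
\begin{proof}
The centered variable is the sum of $\ip{U-\bar U}{\bar V}$, $\ip{\bar U}{V-\bar V}$ and $\ip{U-\bar U}{V-\bar V}$, which are uncorrelated. The covariance bounds control the first two directly. The third has variance $\operatorname{tr}(W\Sigma_UW\Sigma_V)$ with $W=\operatorname{diag}w$, and this is monotone in each covariance matrix.
\end{proof}

\begin{lemma}
\label{lem:par}
Assume the conditions of Theorem~\ref{thm:alg}, and put $\eta=\rho/h$. At every scale:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $b\ge1/T$ and $|\mathcal J_h|bt\le C\gamma^2$;
\item $1/u\le t$ and $1/(sub)\le t^2$;
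\item $\eta^2\le t$, $\epsilon\kappa\le t\le\gamma\kappa$, and $\epsilon+\eta\le1/L$;
\item $sa\kappa^2\ge1$, and $\kappa=1$ at fine scales;
\item in the $W_2$ case, $\eta^2\le sbt$.
\end{enumerate}
There are at most $L$ scales, $2L$ rounds, and $e^{CL}$ pairs of a candidate and a label.
\end{lemma}
\begin{proof}
From $\delta\ge L\psi$ we obtain
\[
\epsilon+\rho\le\delta/L,\qquad u\delta^2\ge1,\qquad su\beta\delta^m\ge1,\qquad\epsilon\le\beta,\qquad\rho^2\le\beta\delta^2.
\]
These inequalities, and $\rho^2\le s\delta^{m+2}$ in the $W_2$ case, survive lowering $s$ to $\delta^{-m}$, because then $\beta=1$. So we also have $s\delta^m\le1$. Note that $bt=\delta^2h^{m-2}\ge\delta^m$.

For (i), $b\ge\delta^m/\beta\ge1/T$ and $|\mathcal J_h|\le(2/h)^m$. For (ii), $1/u\le\delta^2\le\gamma^2$ and $1/u\le s\beta\delta^m\le\beta$. If $t=\beta$, then $subt^2\ge su\beta\delta^m\ge1$. If $t=\gamma^2$, then $subt^2=su\delta^4h^{m-4}$. This is at least $su\delta^m\ge1$ for $m\ge4$, and at least $su\delta^4\ge1$ for $m=3$.

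For (iii), use $\eta^2\le\beta\gamma^2$, $\epsilon\kappa\le\min(\beta,\delta^2/h^2)$, $\kappa\ge\gamma$ and $\epsilon+\eta\le(\epsilon+\rho)/\delta$. For (iv), the case $\kappa=1$ is clear. If $\kappa<1$, then $h>\sqrt\delta$, and $b\ge h^m$ gives $sb\kappa^2\ge s\delta^2h^{m-4}$. This is at least $s\delta^{m/2}\ge1$ for $m\ge4$, and at least $s\delta^2\ge1$ for $m=3$. In particular such a scale is not fine. For (v), $sbt=s\gamma^2h^m\ge s\gamma^2\delta^m\ge\eta^2$. The counts follow from $M\le e^L$ and $\delta^{-2}\le n\le e^L$.
\end{proof}

The next two lemmas serve the lower bounds.

\begin{lemma}
\label{lem:needle}
Let $\mathbb P_0$ and $\mathbb P_\theta$, $\theta\in\Theta$, be priors on the model and the data law. Suppose that for each $\theta$, every test based on the data, $100s$ calls at $\theta$ and $N$ calls elsewhere has acceptance probabilities under $\mathbb P_0$ and $\mathbb P_\theta$ that differ by at most $1/4$. Then every procedure with $N\le Ms$ calls satisfies $M^{-1}\sum_\theta\mathbb P_\theta(\hat\theta=\theta)\le0.76$.
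\end{lemma}
\begin{proof}
Test $\theta$ by running the procedure and accepting if it returns $\theta$ or requests more than $100s$ calls at $\theta$. In any run, at most $1+M/100$ of these tests accept. So the average acceptance probability is at most $0.51$ under $\mathbb P_0$, and at most $0.76$ under the respective $\mathbb P_\theta$.
\end{proof}

\begin{lemma}
\label{lem:moment}
Let $\mathbb V$ be a subspace of $\mathbb R^d$, $d\le6$. Let $K\subset\mathbb V\cap[0,1]^d$ be compact and convex, and contain $0$ and a ball of $\mathbb V$ of radius $\omega\le1$. Let $k\ge3$ and $\Lambda\log^4k\le c\omega^2k$. Let $\mu_1,\mu_2$ be distributions on $\mathbb V\cap[0,2\Lambda/k]^d$ with the same mean. Then there are distributions $\sigma_1,\sigma_2$ on $K$ and
\[
\alpha\le C\frac{\Lambda^2\log^4k}{\omega^2k^2}
\]
with the following property. Draw $k$ vectors independently from $\nu_i=(1-\alpha)\mu_i+\alpha\sigma_i$, and then independent Poisson counts with their entries as means. The laws of the counts for $i=1,2$ are within $0.01$ in $\TV$.
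\end{lemma}
\begin{proof}
Let $D=\lceil C\log k\rceil$. \citet{wilhelmsen} proved that a polynomial $\Psi$ of degree at most $D$ on a convex body $K$ satisfies $\sup_K\|\nabla\Psi\|_2\le4D^2\sup_K|\Psi|/\operatorname{width}(K)$. Iterating within $\mathbb V$ gives $|\partial_v^i\Psi(0)|\le\tau^i\sup_K|\Psi|$ for every $v$ in the support of $\mu_1$ or $\mu_2$, where $\tau=CD^2\Lambda/(\omega k)\le1$. In the Taylor expansion at $0$, the constant and linear terms have the same integral under $\mu_1$ and $\mu_2$. Hence
\[
\Big|\int\Psi\,d(\mu_1-\mu_2)\Big|\le2\sum_{i\ge2}\frac{\tau^i}{i!}\sup_K|\Psi|\le2\tau^2\sup_K|\Psi| .
\]
By the Hahn--Banach and Riesz theorems, this functional is represented by a signed measure $\sigma_+-\sigma_-$ on $K$ of total variation at most $2\tau^2$. Taking $\Psi=1$ shows that the two parts have equal mass. Normalize $\mu_1+\sigma_-$ and $\mu_2+\sigma_+$ to get $\nu_1$ and $\nu_2$. They have the same moments up to degree $D$, and $\alpha\le\tau^2$.

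Expand the Poisson probability $e^{-\sum_jv_j}\prod_jv_j^{x_j}/x_j!$ into homogeneous polynomials in $v$. Summed over $x$, the absolute values of the parts of degree $i$ total $(2\sum_jv_j)^i/i!\le12^i/i!$. The parts of degree at most $D$ cancel. So the distance for $k$ vectors is at most $k\sum_{i>D}12^i/i!\le0.01$.
\end{proof}

\subsection{Proofs of results from Sections~\ref{sec:alg} and~\ref{sec:guarantee}}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Let $f$ be $1$-Lipschitz with $f(0)=0$. Let $f_h$ be its multilinear interpolant on the grid of mesh $h$, and put $f_2=0$. Then $|f-f_\delta|\le C\delta$. Also $f_h-f_{2h}$ is bounded by $Ch$ and is multilinear on each cube of the grid of mesh $h$, so unbiased rounding preserves its expectation. Thus $\int(f_h-f_{2h})\,d(\mu-\mu')$ is at most $Ch$ times the $\ell_1$ distance between the rounded laws. In each coordinate, convolution with the noise is inverted by convolution with $(-2,5,-2)$. So that distance is at most $9^m\|\mu_h-\mu'_h\|_1$. Summing over $h$ and using Kantorovich duality proves (a).

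Let $K(x,j)$ be the probability that $x$ receives label $j$. In one coordinate, neighboring noise probabilities differ by a factor of at most two, also after reduction modulo $1/h+1$, and $K$ interpolates them linearly. Hence
\[
|\log K(x,j)-\log K(x',j)|\le\|x-x'\|_1/h .
\]
Integrating the resulting bounds on $K$ over a coupling proves (c). The same inequality shows that $\sqrt{K(x,\cdot)}$, followed along the segment from $x$ to $x'$, has $\ell_2$ length at most $\|x-x'\|_1/(2h)$. Joint convexity of the squared Hellinger distance then proves (b).
\end{proof}

For the rest of this subsection, assume the conditions of Theorem~\ref{thm:alg}. At a given scale, $P$ and $Q$ also denote label laws, and $p=q_{\theta^*}$. Put $p^\circ=\min(Q,2p)$. Entrywise, $Q-p^\circ\le C(\sqrt Q-\sqrt p)^2$ and $(p^\circ-p)^2\le Cp(\sqrt Q-\sqrt p)^2$. By Lemma~\ref{lem:labels}(b), under either kind of contamination and with $0/0=0$,
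\begin{equation}
\label{eq:circ}
\|Q-p^\circ\|_1\le C\eta^2,\qquad\sum_j(p^\circ_j-p_j)^2/p_j\le C\eta^2 .
\end{equation}
Since $sa\kappa^2\ge1$, Bernstein's inequality and a union bound show that with probability at least $0.99$,
\begin{equation}
\label{eq:pilot}
|\tilde q_\theta-q_\theta|\le\kappa(q_\theta+a)/8\qquad\text{for all $\theta$ and all scales.}
\end{equation}

\begin{lemma}[Screening]
\label{lem:screen}
Condition on pilots satisfying \eqref{eq:pilot}. With probability at least $0.99$, we have $\theta^*\in\Theta_1$, and every $q=q_\theta$ with $\theta\in\Theta_1$ satisfies, at every scale,
\begin{equation}
\label{eq:screen}
\sum_j\frac{(p_j-q_j)^2}{a+p_j+q_j+|p_j-q_j|/\kappa}\le Ct .
\end{equation}
In that case $\|p-q\|_1\le C\gamma$ at every scale that is not fine.
\end{lemma}
\begin{proof}
Fix a scale and $\theta\ne\theta^*$, and put $q=q_\theta$. By \eqref{eq:pilot}, the vector $1/w$ for the pair $(\theta^*,\theta)$ is within a factor of two of the denominator in \eqref{eq:screen}. Let $D=\|p-q\|_w^2$ and $Z=Z_w(\theta^*,\theta)$.

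Couple each observation maximally with a draw from $p^\circ$, and let $Z^\circ$ be the statistic computed from those draws. Their frequencies $\hat p^\circ$ satisfy $\E\|\hat P-\hat p^\circ\|_1\le\|P-p^\circ\|_1\le2\epsilon+C\eta^2$. Since $1/s\le a\kappa^2$,
\[
w_j\E|\hat p_j-\hat q_j|\le w_j\Big(|p_j-q_j|+\sqrt{(p_j+q_j)/s}\Big)\le C\kappa .
\]
Independence of simulations and observations gives $\E|Z-Z^\circ|\le C\kappa(\epsilon+\eta^2)\le Ct$.

By \eqref{eq:circ}, $\|p^\circ-p\|_w^2\le Ct$, and so
\[
\E Z^\circ=D+2\ip{p-q}{p^\circ-p}\ge D-C\sqrt{tD}.
\]
Apply Lemma~\ref{lem:var} with $g=9(p+q)$. We have $wg\le C$ and $\sum_jw_jg_j\le C/a\le C/b$. Hence Lemma~\ref{lem:par}(ii) gives
\[
\Var Z^\circ\le C(D+t)/u+C/(sub)\le Ct(D+t).
\]
By the Markov and Chebyshev inequalities, $Z\ge D/2-C_2t$ with probability at least $3/4$, for a suitable $C_2$. Hoeffding's inequality and a union bound give the same bound for the medians, for all $\theta$ and all scales, with probability at least $0.99$. Then $\theta^*$ is unmarked. By antisymmetry, any unmarked $\theta$ has $D\le4C_2t$, which gives \eqref{eq:screen}.

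At a scale that is not fine, $a=b$. Cauchy--Schwarz and Lemma~\ref{lem:par}(i),(iii) give
\[
\|p-q\|_1^2\le Ct\big(|\mathcal J_h|b+2+\|p-q\|_1/\kappa\big)\le C\gamma^2+C\gamma\|p-q\|_1.\qedhere
\]
\end{proof}

Now condition on a successful screening, and consider a fine scale. Here $a=1/s$, $\kappa=1$ and $\epsilon\le t$. Let $\bar q_\theta=q_\theta\mathbf 1_{I_\theta}$ and $\bar p=\bar q_{\theta^*}$.

\begin{lemma}[Trimming]
\label{lem:trim}
For $\theta\in\Theta_1$, we have $\bar q_\theta\le12/s$ and $\|q_\theta-p\|_1\le\|\bar q_\theta-\bar p\|_1+C\gamma$. Moreover, $P\mathbf 1_I=p^\bullet+f$, where $0\le p^\bullet\le2\bar p$, $f\ge0$ and $\|f\|_1\le Ct$. For all weights $w\le1/b$,
\begin{equation}
\label{eq:bias}
\|p^\bullet-\bar p\|_w\le C\min(1/L,\sqrt t\,)\,\|\bar p\|_w+C\sqrt t .
\end{equation}
\end{lemma}
\begin{proof}
Write $q=q_\theta$ and $q^0=q_{\theta_0}$. By \eqref{eq:pilot},
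\[
q^0\le\tfrac97a\text{ on }I,\qquad q^0\ge\tfrac79a\text{ off }I,\qquad q\le12a\text{ on }I_\theta,\qquad q\ge8a\text{ on }I\setminus I_\theta .
\]
By \eqref{eq:screen} and the triangle inequality, $\|\sqrt{q+a}-\sqrt{q^0+a}\|_2^2\le Ct$. Each $j\in I\setminus I_\theta$ contributes at least $q_j/5$ to this sum, so $q(I\setminus I_\theta)\le Ct$. This applies to $\theta^*$ as well. At most $9/(7a)$ labels lie outside $I$, so \eqref{eq:screen} and Cauchy--Schwarz give $\sum_{j\notin I}|q_j-p_j|\le C\sqrt t$. As $t\le\sqrt t\le\gamma$, the first two claims follow.

Take $p^\bullet=(1-\epsilon)p^\circ\mathbf 1_{I_{\theta^*}}$. Then $f\ge0$ because $P\ge(1-\epsilon)Q$, and
\[
\|f\|_1\le\epsilon+\|Q-p^\circ\|_1+2p(I\setminus I_{\theta^*})\le Ct .
\]
Also $|p^\bullet-\bar p|\le2\epsilon\bar p+|p^\circ-p|\mathbf 1_{I_{\theta^*}}$. In the $W_\infty$ case, the last vector is at most $C\eta\bar p$ by Lemma~\ref{lem:labels}(c). In the $W_2$ case, $w\bar p\le12/(sb)$, so its squared $w$-norm is at most $C\eta^2/(sb)\le Ct$ by \eqref{eq:circ} and Lemma~\ref{lem:par}(v). Lemma~\ref{lem:par}(iii) now gives \eqref{eq:bias}.
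\end{proof}

Identify an entry of the list with its trimmed vectors at the fine scales. For an entry $x$ and the current weights, put
\[
d_h(x)=\|x-\bar p\|_w/\sqrt t,\qquad\Phi(x)^2=\sum_{h\text{ fine}}d_h(x)^2 .
\]
Let $R$ be the average of the untrimmed vectors $q_\theta$ over the current list. Since $b\ge1/(2\max(N,n))$, Chernoff's bound shows that with probability at least $0.99$, in every round and at every fine scale,
\begin{equation}
\label{eq:flat}
wR\le2\quad\text{if }N\ge n,\qquad\qquad wP\le2\quad\text{if }N<n.
\end{equation}
Indeed, a coordinate of size at most $2b$ needs no estimate. A larger one is underestimated by a factor of two with probability at most $e^{-C_1L/8}$.

\begin{lemma}[One match]
\label{lem:match}
Condition on the history up to the pairing in some round, and suppose that \eqref{eq:flat} holds in that round. Fix an entry $x$. With probability at least $1-3/(200L)$, the winner $z$ of its match satisfies
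\[
\Phi(z)\le(1+C/L)\Phi(x)+CL^2 .
\]
\end{lemma}
\begin{proof}
Let $y$ be the opponent. We first show that with probability at least $1-1/(200L)$, at every fine scale,
\begin{equation}
\label{eq:typical}
\|\bar p\|_w\le\sqrt t\,d_h(y)+CL,\qquad\ip yf\le Ct\big(L^2+d_h(y)\big).
\end{equation}
Suppose $N\ge n$. The opponent is uniform among the other entries, so $w\,\E y\le2wR\le4$. Thus $\E\ip{\bar p}y\le4$ and $\E\ip yf\le Ct$. By Markov's inequality and a union bound over the scales, $\ip{\bar p}y\le CL^2$ and $\ip yf\le CL^2t$ with the stated probability. The first part of \eqref{eq:typical} then follows from
\[
\|\bar p\|_w^2\le\ip{\bar p}y+\|\bar p\|_w\|\bar p-y\|_w .
\]
Suppose instead $N<n$. Then $wp^\bullet\le2$ and $wf\le2$, so $\|p^\bullet\|_w^2\le2$, $\|f\|_w^2\le Ct$ and $\ip{p^\bullet}f\le Ct$. Since $L$ is large, \eqref{eq:bias} gives first $\|\bar p\|_w\le C$ and then $\|p^\bullet-\bar p\|_w\le C\sqrt t$. Therefore $\ip yf\le\|y-p^\bullet\|_w\|f\|_w+Ct\le Ct(d_h(y)+1)$. This proves \eqref{eq:typical}.

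Now fix $y$ satisfying \eqref{eq:typical}. Randomly assign each observation with a label in $I$ to one of the parts $p^\bullet$ and $f$, so that the trimmed frequencies are $\hat p^\bullet+\hat f$. Let $Z^\bullet$ be the statistic \eqref{eq:Z} for $(x,y)$ with $\hat p^\bullet$ in place of $\hat P$. Since $\hat x,\hat f\ge0$, the score of $x$ against $y$ satisfies
\begin{equation}
\label{eq:score}
S:=\sum_h\frac{Z_w(x,y)}t\ge\sum_h\frac{Z^\bullet}t-2\sum_h\frac{\ip{\hat y}{\hat f}}t .
\end{equation}

We have $\E Z^\bullet=\|y-\bar p\|_w^2-\|x-\bar p\|_w^2+2\ip{x-y}{p^\bullet-\bar p}$. By \eqref{eq:bias} and \eqref{eq:typical}, $\|p^\bullet-\bar p\|_w/\sqrt t\le Cd_h(y)/L+CL$. Cauchy--Schwarz over the scales gives
\[
\E\sum_h\frac{Z^\bullet}t\ge\Phi(y)^2-\Phi(x)^2-C\big(\Phi(x)+\Phi(y)\big)\Big(\frac{\Phi(y)}L+L^{3/2}\Big).
\]

For the variance, apply Lemma~\ref{lem:var} with $g=8(x+y+\bar p)$. Here $|\bar U|,|\bar V|\le g\le C/s$ and $w\le1/b$. So
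\[
\Var Z^\bullet\le\frac C{su}\sum_jw_j^2g_j^2\le\frac{C\|g\|_w^2}{sub}\le Ct^2\big(d_h(x)^2+d_h(y)^2+L^2\big),
\]
where the last step uses Lemma~\ref{lem:par}(ii), \eqref{eq:typical} and $t\le1$. The scales use independent batches. Hence the first sum on the right of \eqref{eq:score} has variance at most $C(\Phi(x)^2+\Phi(y)^2+L^3)$.

The second sum is nonnegative, and by \eqref{eq:typical} its mean is at most $C(L^3+\sqrt L\,\Phi(y))$. Apply the Chebyshev and Markov inequalities, each at level $1/(200L)$. Outside the exceptional events,
\[
S\ge\Phi(y)^2-\Phi(x)^2-C\big(\Phi(x)+\Phi(y)\big)\Big(\frac{\Phi(y)}L+L^{3/2}\Big)-CL^4 .
\]
If $x$ wins or $\Phi(y)\le L^2$, there is nothing to prove. Otherwise $S\le0$, and dividing by $\Phi(x)+\Phi(y)\ge L^2$ gives $\Phi(y)-\Phi(x)\le C\Phi(y)/L+CL^2$. Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The counts of observations and calls follow from the bounds on scales and rounds in Lemma~\ref{lem:par}.

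Start from an entry equal to $\theta^*$, which has $\Phi=0$. In each round, pass to the winner of the current entry's match. This chain ends at $\hat\theta$. Updating the weights can only decrease $\Phi$. Lemma~\ref{lem:match}, applied in at most $2L$ rounds, gives $\Phi(\hat\theta)\le CL^3$ for the last weights. The total failure probability is at most $0.03+0.03<0.1$.

At a fine scale, Cauchy--Schwarz and Lemma~\ref{lem:par}(i) give
\[
\|\bar q_{\hat\theta}-\bar p\|_1^2\le t\,\Phi(\hat\theta)^2\sum_jv_j\le CL^6t\big(|\mathcal J_h|b+2L+1\big)\le CL^7\gamma^2 .
\]
With Lemmas~\ref{lem:screen} and~\ref{lem:trim}, this shows that $h\|q_{\hat\theta}-p\|_1\le CL^{7/2}\delta$ at every scale. Lemma~\ref{lem:labels}(a) completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}

\paragraph{Chosen seeds}
It is enough to rule out procedures that receive independent draws and succeed with probability $0.89$. To see this, take any instance with levels $\epsilon/2$ and $\rho/2$. Draw $X_{\theta,1},\dots,X_{\theta,J}$ independently from each $P_\theta$, and put $G(\theta,z)=X_{\theta,\max(1,\lceil Jz\rceil)}$. Pair each $X_{\theta^*,i}$ with a draw from $Q$ through an optimal coupling, and replace $Q$ by the empirical measure of the partners. For the $\TV$ class, use a maximal coupling with $P$ instead.

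As $J\to\infty$, the new instance is admissible at levels $\epsilon,\rho$ with probability tending to one, and its members converge to the old ones in $W_1$, uniformly over instances. A procedure that chooses seeds can be run on the old instance by answering each new table entry with a fresh draw. The two runs can be coupled to agree unless an observation shares its table index with another observation or with a call. This has probability at most $n(n+N)/J$. Halving $\epsilon$ and $\rho$ affects only constants.

\paragraph{Histograms}
Cut the cube into boxes of side $r$. Group them into $k$ \emph{cells}, each made of two boxes adjacent along the first axis. A \emph{histogram} is a measure that is uniform on each box. A cell has \emph{bias} $\xi$ if its box masses are proportional to $(1+\xi,1-\xi)$. Two probability histograms satisfy
\begin{equation}
\label{eq:sep}
W_1(\mu,\mu')\ge cr\|\mu-\mu'\|_1 ,
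\end{equation}
as one sees by integrating the distance to the boundary of each box, with a suitable sign. If they give equal mass to each cell, and their biases lie in $[-\frac12,\frac12]$ and differ by at most $\omega$, then
\begin{equation}
\label{eq:winf}
W_\infty(\mu,\mu')\le2r\omega .
\end{equation}
Indeed, given a cell, the first coordinates have densities at least $1/(4r)$ and distribution functions within $\omega/2$, so the quantile coupling suffices.

Our random histograms will not have total mass one, and the model uses their normalizations. Fix $C_0\ge100$ so large that a Poisson variable with mean at least $C_0l$ is at least $l$ with probability $0.999$, for all $l\ge1$. For a histogram of mass at least one, independent Poisson box counts with means $C_0l$ times the box masses can then be converted into $l$ independent draws, except with probability $0.001$. It therefore suffices to compare Poisson counts.

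In each construction, with prior probability at least $0.9$, the instance is admissible and every wrong answer has error at least $cr$. A procedure with smaller error would give the right answer with probability above $0.8$. This will contradict either Lemma~\ref{lem:needle} or a bound of $1/4$ on the $\TV$ distance between two experiments.

\paragraph{Case (a)}
Let $B=k$, or let $B=T$ if $T\le k$. We prove the claim whenever $suB\le ck^2$. In both cases $s\le B$. Put $\pi=B/k$, and draw independent Bernoulli$(\pi)$ variables $\chi_j$, shared by all candidates. For $\xi\in[-\frac12,\frac12]^k$, let $H_\xi$ give the boxes of cell $j$ the masses $\chi_j/B+(1\pm\xi_j)/k$.

The data law is the normalization of $H_{\xi^*}$. We take $\xi^*=0$ if $s\le n$, and $\xi^*$ uniform on $\{\pm\frac12\}^k$ if $n<s$. Under $\mathbb P_0$, each candidate has its own independent uniform $\xi\in\{\pm\frac12\}^k$. Under $\mathbb P_\theta$, candidate $\theta$ uses $\xi^*$ instead. The common total mass is at most $202$ with probability $0.99$. With probability at least $1-Me^{-ck}$, every wrong candidate satisfies
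\begin{equation}
\label{eq:signs}
\xi_j=\tfrac12\text{ and }\xi^*_j\le0\quad\text{in at least $k/8$ cells.}
\end{equation}
So \eqref{eq:sep} gives the separation.

We check the hypothesis of Lemma~\ref{lem:needle}. Reveal a Poisson process on the time interval $[0,C_0B]$, with rate $\chi_j/B$ in each box of cell $j$. If $B=T$, the calls away from $\theta$ can be emulated from it. Generate those candidates' vectors $\xi$. Answer each call with the next arrival from either the revealed process or an independent process with rates $(1\pm\xi_j)/k$. The expected time for $N$ calls is at most $N/2$, so the emulation fails with probability at most $0.005$. If $B=k$, all $\chi_j$ equal one and the emulation is immediate.

It remains to compare the Poisson counts from candidate $\theta$, the data and the revealed process. These are independent across cells. In one cell, put $\mu_\chi=\chi/B+1/k$. The three totals $A_1,A_2,A_3$ have means $200C_0s\mu_\chi$, $2C_0n\mu_\chi$ and $2C_0\chi$ under both hypotheses. Put
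\[
(A,\mathcal A)=\begin{cases}(A_1,\{A_1\ge2\})&\text{if }s\le n,\\(A_1+A_2,\{A_1\ge1,\ A_2\ge1\})&\text{if }n<s.\end{cases}
\]
Each of these $A$ points chooses a box with probabilities $(1\pm\vartheta\xi)/2$, where $\xi$ belongs to its source and $\vartheta=1/(k\mu_\chi)$. All other points choose fairly. Given $\chi$ and the totals, each sequence of $A$ choices has probability at least $4^{-A}$. Its probabilities under the two hypotheses are equal off $\mathcal A$. On $\mathcal A$ they differ by at most $2\vartheta^2$, since their constant and linear terms in $\vartheta$ agree.

We claim that $\E[\vartheta^2\mid A_1,A_2,A_3]\le C\pi$ on $\mathcal A$. This is clear if $\pi=1$. Otherwise $s,n\le B$, so the posterior odds of $\chi=0$ are at most $C\pi^{-1}\pi^{A_1+A_2}\le C\pi$, while $\vartheta\le\pi$ when $\chi=1$. The squared Hellinger distance in one cell is therefore at most
\[
C\pi^2\,\E[8^A\mathbf 1_{\mathcal A}]\le C\pi^2su\,\E\mu_\chi^2\le C\pi^3su/B^2 .
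\]
The first inequality holds because the Poisson means entering $A$ are bounded. Summing over the cells gives $CsuB/k^2$, which is small. Lemma~\ref{lem:needle} applies.

\paragraph{Spikes}
In the remaining cases, we draw the cells independently from $\nu_i$ of Lemma~\ref{lem:moment} and divide by $\Lambda$ to get box masses. Cells drawn from $\mu_i$ are \emph{ordinary} and will have mass $2/k$. The others are \emph{spikes}. Call an outcome \emph{regular} if it has at most $100k\alpha$ spikes; this has probability at least $0.99$. In a regular outcome, the spikes of each histogram have total mass at most
\[
\zeta:=200k\alpha/\Lambda\le C\Lambda\log^4k/(\omega^2k)\le1 .
\]
Since $\Lambda\le k/2$, at least $3k/4$ cells are then ordinary, and each histogram has mass in $[3/2,3]$.

\paragraph{Cases (b) and (c)}
The model consists of $P_1$ and $M-1$ copies of $P_2$. Put $\Lambda=C_0T$. A vector $(x,y,z)\in(\mathbb R^2)^3$ describes one cell of $P_1$, $P_2$ and $P$. Under both $\mu_1$ and $\mu_2$, let
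\[
x=\tfrac\Lambda k(1+\xi,1-\xi),\qquad y=\tfrac\Lambda k(1-\xi,1+\xi),
\]
with $\xi$ uniform on $\{\pm\frac12\}$. Let $z=x$ under $\mu_1$ and $z=y$ under $\mu_2$. The means agree. Under $\nu_i$, the true candidate is $P_i$.

In case (b), take $\mathbb V=\mathbb R^6$ and $K=\{(x,y,z)\in[0,1]^6:z\ge x,\ z\ge y\}$, so $\omega=c$ and $\zeta\le\epsilon$. Before normalization, $P$ dominates $P_i$, and in a regular outcome its mass is larger by at most $\zeta$. After normalization, $P\ge(1-\epsilon)P_i$, which is a Huber contamination.

In case (c), let $\mathbb V$ be the subspace on which $x,y,z$ have equal coordinate sums. Let $K$ consist of the vectors
\[
\tfrac\tau2(1+\xi_1,1-\xi_1,1+\xi_2,1-\xi_2,1+\xi_3,1-\xi_3),\qquad0\le\tau\le1,\quad|\xi_l|\le\tfrac12,\quad|\xi_l-\xi_3|\le\tfrac\rho{2r}.
\]
This set is convex and contains a ball of $\mathbb V$ of radius $\omega=c\rho/r$. The three histograms have the same cell masses, so $W_\infty(P,P_i)\le\rho$ by \eqref{eq:winf}.

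In both cases, $P_1$ and $P_2$ have opposite biases in every ordinary cell. So $\|P_1-P_2\|_1\ge1/4$ in a regular outcome, and \eqref{eq:sep} gives the separation. By Lemma~\ref{lem:moment}, the two experiments are within $1/4$ in $\TV$ even when $T$ draws from each of $P_1,P_2,P$ are revealed.

\paragraph{Case (d)}
Let $P$ be uniform. Put $\Lambda=100C_0s$, $\mathbb V=\mathbb R^2$ and $K=[0,1]^2$, so $\zeta\le Cs\log^4k/k$. An ordinary cell has bias $0$ under $\mu_1$, and a uniform bias in $\{\pm\frac12\}$ under $\mu_2$. Under $\mathbb P_0$, the candidates are drawn independently using $\nu_2$, each conditioned on being regular. Under $\mathbb P_\theta$, candidate $\theta$ is drawn using $\nu_1$ instead.

The data and the other candidates carry no information about candidate $\theta$, so Lemma~\ref{lem:moment} verifies the hypothesis of Lemma~\ref{lem:needle}. If the true candidate is regular, it shares at least $k/2$ ordinary cells with each wrong one. Their $\ell_1$ distance is then at least $1/6$, which gives the separation.

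It remains to check admissibility. Let $g$ be the unnormalized density of the true candidate, and $\bar g=\int g$. In a regular outcome, $\bar g\ge3/2$ and $\|g-2\|_{L^1}\le2\zeta$. Hence $\TV(g/\bar g,P)\le C\zeta$, which settles the $\TV$ claim.

For $W_2$, let $g_h$ be the average of $g$ over dyadic cubes of side $h$. Choose a dyadic $h_0\in(s^{-1/m}/2,s^{-1/m}]$; our assumption gives $h_0\ge2r$. Moving mass within cubes of side $h_0$ shows that, in a regular outcome,
\[
W_2^2(g/\bar g,\,g_{h_0}/\bar g)\le Ch_0^2\|g-g_{h_0}\|_{L^1}\le Ch_0^2\zeta .
\]
\citet{peyre} proved that $W_2(\mu,\nu)\le2\sup\{\int\phi\,d(\nu-\mu):\int\|\nabla\phi\|_2^2\,d\mu\le1\}$. The function $g_h-g_{2h}$ has mean zero on each dyadic cube of side $2h$. The Poincar\'e inequality on those cubes therefore gives
\[
W_2(P,\,g_{h_0}/\bar g)\le C\sum_{h_0\le h\le1/2}h\,\|g_h-g_{2h}\|_{L^2}.
\]
The cell masses are independent and identically distributed, with variance at most $4\alpha/\Lambda^2$. So $\E g_h$ is constant, and
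\[
\E\|g_h-g_{2h}\|_{L^2}^2\le\E\|g_h-\E g_h\|_{L^2}^2\le4h^{-m}k\alpha/\Lambda^2\le Ch^{-m}\zeta/s .
\]
As $m\ge3$, the sum has expectation at most $Ch_0^{1-m/2}\sqrt{\zeta/s}\le Ch_0\sqrt\zeta$. By Markov's inequality, with probability at least $0.98$ the outcome is regular and $W_2(P,g/\bar g)\le Cs^{-1/m}\sqrt\zeta\le\rho$. \qed

\subsection{Proofs of results from Section~\ref{sec:rates}}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:w2}]
\emph{Upper bounds.} The error never exceeds $\sqrt m$. So we may assume that $L$ is large and that $n'=\lfloor n/(CL^2)\rfloor$ and $s'=\lfloor s/(CL^2)\rfloor$ are positive. Let $\psi'$ be $\psi$ evaluated at $(n',s')$, plus $(\rho^2/s')^{1/(m+2)}$ in the $W_2$ case. It exceeds its value at $(n,s)$ by a factor of at most $CL^{4/3}$. If $L\psi'>1$, the claim is trivial. Otherwise, apply Theorem~\ref{thm:alg} with batch sizes $n',s'$ and the smallest dyadic $\delta\ge L\psi'$. The total power of $L$ is $\frac43+1+\frac92<7$.

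\emph{Lower bounds.} We treat one term at a time. A point mass can be contaminated into a distribution at $W_1$ distance $\epsilon$, or at distance $\rho$. Putting both distributions in the model gives the bounds $\epsilon$ and $\rho$. Next, let $U_\xi$ have density $1\pm\xi$ on the two halves of the cube. Then $W_1(U_0,U_\xi)\ge c\xi$ and $\mathrm{KL}(U_\xi,U_0)\le\xi^2$. The two-point argument with $\xi=c/\sqrt n$ gives $c/\sqrt n$. Lemma~\ref{lem:needle}, with $P=U_0$, wrong candidates $U_\xi$ and $\xi=c/\sqrt s$, gives $c/\sqrt s$.

Let $\psi_*$ be any other term in the lower bounds. We may assume $\psi_*\ge\max(n^{-1/2},\rho)$. For the $W_2$ term, this implies $\rho\le s^{-1/m}$. Also $\psi_*\le1$. Choose a dyadic $r\in[c_1\psi_*/(2L^2),\,c_1\psi_*/L^2]$. Then
\[
k\ge\tfrac12c_1^{-m}L^{2m}\psi_*^{-m},\qquad\log k\le C\big(L+\log(1/c_1)\big).
\]
For small $c_1$, Proposition~\ref{prop:hard} applies. Part (a) covers $(su)^{-1/m}$ and $(suT)^{-1/(2m)}$, and part (b) covers $(\epsilon/T)^{1/m}$. Part (c) covers $(\rho^2/T)^{1/(m+2)}$, unless $\rho>r$, in which case the bound $\rho$ suffices. Part (d) covers the two new terms of Theorem~\ref{thm:w2}. Finally, $\R_2\ge\R_\infty$ because $W_2\le W_\infty$.
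\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
(a) Discard surplus so that $n\le\lceil\rho^{-m}\rceil$ and $N\le\lceil3\rho^{-d-m}\rceil$. The three conditions still hold up to constants. Take a regular grid of $M=\lfloor1/\rho\rfloor^d$ points, and $s=\lfloor N/M\rfloor$. Then $P$ is a $W_\infty$ contamination, with radius $C\rho$, of the distribution at the grid point nearest to $\theta^*$. The conditions give $\psi\le C\rho$, and $L\le C\log(1/\rho)$. Apply the upper bound of Theorem~\ref{thm:main} and the triangle inequality.

(b) Take a dyadic $r$ and a number $\xi$, both large constant multiples of $\delta$. Given the pair $(U_0,U_\xi)$, or the pair $(P_1,P_2)$ of case (c) in Appendix~\ref{app:hard}, let $P_\theta$ be their mixture with weight $\theta_1$. This model is Lipschitz by \eqref{eq:winf}, whose proof also gives $W_\infty(U_\xi,U_{\xi'})\le|\xi-\xi'|$ for $|\xi|,|\xi'|\le\frac12$. Since $W_1$ is linear along the mixture, error $\delta$ identifies the true endpoint. This proves the first and third conditions.

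For the second condition, cut $\Theta$ into $M\asymp\delta^{-d}$ cubes whose side is a large multiple of $r+\xi$, and put $s=\max(1,\lceil N/M\rceil)$. Place one candidate at the center of each cube. Mix it with a known reference distribution, with a weight that falls linearly in the sup-norm distance from one at the center to zero on the boundary. A call to this model costs at most one call to a candidate.

First use the true candidate $U_0$, wrong candidates $U_\xi$ and reference $U_\xi$. Then use case (a) of Appendix~\ref{app:hard} with $B=k$, and the reference with all $\xi_j=\frac12$. Both models are Lipschitz. In both, every distribution in a wrong cube is farther than $\delta$ from the truth; in the second model this follows from \eqref{eq:signs}. So the procedure identifies the true cube, and Lemma~\ref{lem:needle} forces $s\ge c\delta^{-2}$ and $s\min(s,n)\ge c\delta^{-m}$. For small $\delta$ we have $s\ge2$, so $N\ge Ms/2$. This gives the second condition.
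\end{proof}

\end{document}
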